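# Learning from Exponentially Sparse Rewards via Success Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) usually bound an additive gap. When rewards are sparse, the optimal value $J^*$ can be exponentially small, and these bounds need at least about $1/J^*$ samples to say anything. We prove relative guarantees whose cost is only polylogarithmic in the sparsity. Our method, Success Density Estimation (SDE), uses a convex–concave program in log-values to learn the density of *successful* trajectories. We assume i.i.d. transitions, a known initial distribution, and classes of size $M$ that realize one saddle point and the behavior policy. Then $\tilde O(CH\log^2(e/J_0)\log M/\varepsilon^3)$ transitions yield a $1-\varepsilon$ fraction of the value of every policy that is worth at least $J_0$ and whose successful trajectories have mean length at most $H$ and $\chi^2$-type coverage at most $C$. Bellman completeness is not assumed. If instead the Q-functions of all candidate policies and the density ratio of the comparator are realizable, the minimax sample complexity is $\Theta(C\log M/\varepsilon^2)$, with no further dependence on the value. Bellman completeness cannot replace the density model: with a complete class of four functions and polylogarithmic coverage, every learner can still need $\Omega(1/J^*)$ transitions.

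## 1 Introduction

Many offline RL tasks pay a reward only when a goal is reached. If the goal is far away or the route is hazardous, values range from one near the goal to an exponentially small number at the start. A useful policy is then one that obtains most of the optimal value $J^*$.

Existing theory does not certify this at a reasonable cost. The bounds we know for offline policy optimization with general function approximation, including variance-dependent ones, have an additive error of order at least $1/N$ for $N$ samples. Until $N$ is about $1/J^*$, a policy that never reaches the goal satisfies them.

Cen et al. (2024) give empirical evidence that density-based methods suit this regime. Their Conservative Density Estimation (CDE) learns a value function, a density ratio and a behavior policy, and it outperforms Bellman-regression baselines on many sparse-reward tasks. Its performance bound is additive and has a term that does not vanish with $N$. Its implementation, however, replaces the optimal state distribution by the states of the successful trajectories. This suggests a question: *is it enough for the data to cover the successes of a good policy, however unlikely success is?*

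We show that it is enough when a density ratio is modeled, and that it is not enough under the standard assumptions of value-based learning. Our results are for i.i.d. transitions, finite function classes and a known initial distribution.

1. We introduce SDE. It needs realizability of one value function, one density ratio and the behavior policy. It competes in relative error with every policy whose successes are covered, at a cost polylogarithmic in the inverse value (Theorem 1). Its target ratio is bounded automatically. To our knowledge, this is the first such guarantee for offline policy optimization with general function approximation.

2. With realizable Q-functions for all candidate policies and a realizable ratio for the comparator, we find the minimax sample complexity up to a constant factor (Theorems 2 and 3). It is governed by the coverage of successes.

3. We show that Bellman completeness, all-policy concentrability and coverage of successes together can still require $\Omega(1/J^*)$ samples (Theorem 4). Completeness and density-ratio realizability are both routes to additive guarantees. For relative guarantees they are exponentially far apart.

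## 2 Related Work

**Offline RL with density ratios.** CDE belongs to the distribution-correction (DICE) family (Nachum et al., 2019; Lee et al., 2021). The closest analysis to Theorem 1 is that of Zhan et al. (2022). They assume that a regularized saddle point is realizable and obtain additive error $\varepsilon$ from order $\varepsilon^{-6}$ samples. We borrow the form of their assumption and their max–min comparison. Rashidinejad et al. (2023), Ozdaglar et al. (2023), Miyaguchi (2024) and Liu et al. (2026) obtain faster rates under other conditions or objectives. Theorem 2 uses the realizability conditions of Jiang and Huang (2020) and Zhu et al. (2023). All these guarantees are additive.

**Small values and rare events.** Small-cost and variance-dependent bounds (Ayoub et al., 2024; Wang et al., 2025) shrink the leading error term but keep a $1/N$ term. Cheng and Weare (2024) show that temporal-difference learning can predict rare events to relative accuracy from polynomially many transitions. Their result concerns the asymptotic variance for a fixed tabular chain. We study control, with partial coverage and function approximation, at finite sample size.

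**Sources of the techniques.** Conditioning on success is the basis of control as inference (Dayan and Hinton, 1997; Toussaint and Storkey, 2006). Russo (2026) analyzes it through success-conditioned occupancies. Proposition 2 is a relative of the variational formula of Anantharam and Borkar (2017). Logarithmic damping follows Catoni (2012) and Sakhi et al. (2024), and the test in Theorem 2 is a betting test (Waudby-Smith and Ramdas, 2024). Theorem 4 hides a random subset of states, as in Foster et al. (2022). Xi and Xie (2026) use hidden state types with equal values to prove a horizon lower bound under completeness.

## 3 Method

### 3.1 Preliminaries

Let $\langle\mathcal S,\mathcal A,T,r,\gamma,\rho_0\rangle$ be a finite MDP with $\gamma\in(0,1)$. None of our upper bounds depends on $|\mathcal S|$. Policies are stationary, with values $V^\pi,Q^\pi$ and occupancy $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. Write $V(\rho_0)=\sum_s\rho_0(s)V(s)$, $J(\pi)=V^\pi(\rho_0)$ and $J^*=\max_\pi J(\pi)$.

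We assume $r\ge0$ and $V^\pi\le1$ for all $\pi$. This holds in goal-reaching tasks, and it holds for any rewards in $[0,1]$ after multiplying them by $1-\gamma$.

The learner knows $\rho_0$ and sees $N$ i.i.d. tuples $(s,a,r(s,a),s')$ with $(s,a)\sim d^{\mathcal D}$ and $s'\sim T(\cdot|s,a)$. The distribution $d^{\mathcal D}(s,a)=d^{\mathcal D}(s)\pi^{\mathcal D}(a|s)$ is arbitrary. We write $\mathbb E$ for expectation under this law and $\hat{\mathbb E}$ for the sample mean.

For a policy with $J(\pi)>0$, define its **success density** and the corresponding ratio:
$$
m^\pi(s,a,s')=\frac{d^\pi(s,a)\,T(s'|s,a)\,\big(r(s,a)+\gamma V^\pi(s')\big)}{(1-\gamma)J(\pi)},\qquad 
\tau^\pi(s,a,s')=\frac{m^\pi(s,a,s')}{d^{\mathcal D}(s,a)T(s'|s,a)}.
$$
Consider a goal-reaching task, and read $\gamma$ as a survival probability. Then $m^\pi$ is the expected number of times a transition is used, *given that the episode succeeds*. The **success length** and **success coverage** are
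$$
H(\pi)=\sum m^\pi,\qquad C(\pi)=\mathbb E[(\tau^\pi)^2]=\sum m^\pi\tau^\pi .
$$
We set $C(\pi)=\infty$ if $m^\pi$ charges a pair outside the support of $d^{\mathcal D}$. We have $H(\pi)=\sum_t(t+1)\gamma^t\mathbb E_\pi[r_t]/J(\pi)$, and $1\le H(\pi)\le\sqrt{C(\pi)}$.

**Example.** Take a corridor $c_k,\dots,c_0$ that starts at $c_k$ and pays one reward at $c_0$. In each cell, one action advances with probability $1/2$ and the other with probability $1/4$. Otherwise the episode ends. Let the data be uniform over cells and actions. Then $J^*=(\gamma/2)^k$, while $H(\pi^*)=k+1$ and $C(\pi^*)\le4(k+1)^2$.

### 3.2 Success Density Estimation

For a positive function $V$, define the multiplicative Bellman residual
$$
Z_V(s,a,s')=\frac{r(s,a)+\gamma V(s')}{V(s)}.
$$
The value linear program can be written as minimizing $\log V(\rho_0)$ subject to $\mathbb E[Z_V|s,a]\le1$. On the support of the data, its Lagrangian is $\log V(\rho_0)+\mathbb E[w(Z_V-1)]$. In this scaling, the multiplier $w$ plays the role of the success ratio $\mathbb E[\tau^\pi|s,a]$.

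Two obstacles remain. The residual $Z_V$ can be exponentially large, and the Lagrangian has no curvature in $w$. We address the first by damping and the second by a fractional power.

Fix $\alpha\in(0,1]$, $\beta\in(0,\frac12]$ and a value floor $\kappa\in(0,1]$. Put
$$
\Psi(x)=\log(1+x)+\tfrac14\log^2(1+x),\qquad \Lambda=2+\log(1/\kappa),\qquad B=\Lambda/\alpha .
$$
For $V:\mathcal S\to[\kappa,2]$ and $w:\mathcal S\times\mathcal A\to[0,\infty)$, the SDE objective is
$$
\mathcal L(V,w)=\log V(\rho_0)+\mathbb E\Big[\tfrac1\alpha\Psi\big(\alpha w^{1-\beta}Z_V\big)-(1-\beta)w-\beta\Big].\tag{1}
$$
The function $\Psi$ is concave in $x$ and convex in $\log x$. Its curvature in both directions is what absorbs the sampling noise.

#### 3.2.1 Policy Evaluation and Improvement

The solution of (1) has a bounded ratio, whatever the data distribution.

**Proposition 1 (Automatic bound on the ratio).** *The objective $\mathcal L$ is convex in $\log V$ and concave in $w$. It has a saddle point $(V^\star,w^\star)$, meaning that $\mathcal L(V^\star,w)\le\mathcal L^\star:=\mathcal L(V^\star,w^\star)\le\mathcal L(V,w^\star)$ for all $V,w$ as above, with $0<w^\star<B$ on the support of $d^{\mathcal D}$.*

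We fix such a saddle point. Its value competes with every policy, at a price that depends only on that policy's successes.

**Proposition 2.** *Every $\pi$ with $J(\pi)>0$ satisfies*
$$\mathcal L^\star\ge\log J(\pi)-\alpha C(\pi)-\beta H(\pi)\log C(\pi).$$

The proofs are in Appendices A.2 and A.3.

#### 3.2.2 Policy Extraction

For $g:\mathcal S\times\mathcal A\to(0,\infty)$, let $\pi_g(a|s)\propto g(s,a)$. Put $g^\star=\pi^{\mathcal D}w^\star$ and
$$
\mathrm{KL}(g^\star\|g)=\sum_s d^{\mathcal D}(s)\sum_a\Big(g^\star\log\frac{g^\star}{g}-g^\star+g\Big)(s,a).
$$

**Proposition 3.** *Every positive $g$ satisfies $\log(J(\pi_g)+\kappa)\ge\mathcal L^\star-\mathrm{KL}(g^\star\|g)$.*

The proof is in Appendix A.4. The error is measured under the data, yet it controls the *logarithm* of the value. The policy $\pi_g$ need not be covered, and its value function need not be realizable.

SDE uses finite classes $\mathcal V\subset[\kappa,2]^{\mathcal S}$ and $\mathcal W\subset[0,B]^{\mathcal S\times\mathcal A}$, and a finite class $\Pi_{\mathcal D}$ of policies. Let $\hat{\mathcal L}$ be (1) with $\hat{\mathbb E}$ in place of $\mathbb E$.

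> **Algorithm 1: Success Density Estimation**
>
> 1. Compute $\hat w\in\arg\max_{w\in\mathcal W}\min_{V\in\mathcal V}\hat{\mathcal L}(V,w)$.
> 2. Compute $\tilde\pi\in\arg\max_{\pi\in\Pi_{\mathcal D}}\hat{\mathbb E}\log\pi(a|s)$.
> 3. Return $\hat\pi(a|s)\propto\tilde\pi(a|s)\hat w(s,a)+\frac1{N|\mathcal A|}$.

Cloning the behavior policy and mixing in uniform actions both follow CDE. Here the mixture keeps the divergence in Proposition 3 finite.

### 3.3 Theoretical Analysis

**Assumption 1 (Realizability up to $\zeta\ge0$).** Some $V_1\in\mathcal V$ satisfies $|\log(V_1/V^\star)|\le\zeta$. Some $w_1\in\mathcal W$ satisfies $|\log(w_1/w^\star)|\le\zeta$ on the support of $d^{\mathcal D}$. Finally, $\pi^{\mathcal D}\in\Pi_{\mathcal D}$.

**Theorem 1 (Relative performance of SDE).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\iota=\log\frac{|\mathcal V|+|\mathcal W|+|\Pi_{\mathcal D}|}{\delta}$. With probability at least $1-\delta$, simultaneously for all policies $\pi$ with $J(\pi)>0$,*
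$$
J(\hat\pi)+\kappa\ \ge\ J(\pi)\exp\big(-\alpha C(\pi)-\beta H(\pi)\log C(\pi)-e_N\big),
$$
*where*
$$
e_N=\frac{100\Lambda^2}{\alpha\beta}\Big(3+\log\frac{\Lambda N|\mathcal A|}{\alpha}\Big)\Big(\frac\iota N+\zeta\Big).
$$

The proof is in Appendix A.5. The only additive error is $\kappa$. It enters $e_N$ through $\log(1/\kappa)$, so it can be taken exponentially small.

**Corollary 1.** *Fix $C,H\ge1$ and $\varepsilon,J_0\in(0,1]$. Set $\kappa=\varepsilon J_0/4$, $\alpha=\varepsilon/(4C)$ and $\beta=\varepsilon/(4H\log(eC))$, and let Assumption 1 hold with $\zeta=0$. Then*
$$
N=\tilde O\Big(\frac{CH\,\iota\,\log^2(e/J_0)}{\varepsilon^3}\Big)
$$
*samples suffice for the following to hold with probability $1-\delta$: $J(\hat\pi)\ge(1-\varepsilon)J(\pi)$ for every $\pi$ with $C(\pi)\le C$, $H(\pi)\le H$ and $J(\pi)\ge J_0$.*

Here $\tilde O$ hides powers of the logarithms of $|\mathcal A|$ and of the displayed factors. In the corridor, the bound is polynomial in $k$ and $\iota$, whereas an additive bound needs $N\gtrsim2^k$.

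Theorem 1 also gives an additive guarantee, and a guarantee that does not let easy starts dominate.

**Corollary 2.**

*(a) Let rewards lie in $[0,1-\gamma]$. With the parameters of Appendix A.6, and under Assumption 1 with $\zeta=0$, $\tilde O\big(C_\infty\iota/((1-\gamma)^3\varepsilon^3)\big)$ samples give $J(\hat\pi)\ge J(\pi)-\varepsilon$ for every $\pi$ with $d^\pi\le C_\infty d^{\mathcal D}$, with probability $1-\delta$.*

*(b) Replace $\log V(\rho_0)$ in (1) by $\mathbb E_{\rho_0}\log V(s)$, and let Assumption 1 hold for this objective. With probability $1-\delta$, every $\pi$ with $V^\pi>0$ on the support of $\rho_0$ satisfies*
$$
\mathbb E_{s\sim\rho_0}\log\frac{V^{\hat\pi}(s)+\kappa}{V^\pi(s)}\ge-\alpha C(\pi)-\beta H(\pi)\log C(\pi)-e_N .
$$
*Here $C(\pi)$ and $H(\pi)$ are computed for the initial distribution proportional to $\rho_0/V^\pi$.*

Part (a) has exponent three where Zhan et al. (2022) have six. The two results concern saddle points of different programs, so their assumptions are analogous but not nested.

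If the Q-function of every candidate policy is realizable, a direct test removes the floor and attains the optimal rate. Let $\Pi$ be a finite policy class, and let $\mathcal F,\mathcal U$ be finite classes of nonnegative functions on $\mathcal S\times\mathcal A$. Put $\iota'=\log(2|\Pi||\mathcal F||\mathcal U|/\delta)$. Write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, and let $f(\rho_0,\pi)$ be its mean under $\rho_0$.

For $\pi\in\Pi$, $\omega\in\mathcal U$ and $f,f'\in\mathcal F$ with $f'(\rho_0,\pi)>0$, define
$$
X=\mathbf 1\{f(s,a)<f'(s,a)\}\log\frac{1+u\,\big(r+\gamma f(s',\pi)\big)}{1+u\,f(s,a)},\qquad u=\frac{\alpha\,\omega(s,a)}{(1-\gamma)f'(\rho_0,\pi)}.\tag{2}
$$
Let $\mathcal F_\pi$ consist of those $f$ with $\hat{\mathbb E}X\le\iota'/N$ for all such $f',\omega$. Return $\bar\pi\in\arg\max_{\pi\in\Pi}\min_{f\in\mathcal F_\pi}f(\rho_0,\pi)$, where an empty minimum is zero.

**Theorem 2 (Optimal rate).** *Suppose $Q^\pi\in\mathcal F$ for all $\pi\in\Pi$. With probability at least $1-\delta$,*
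$$
J(\bar\pi)\ge\Big(1-\alpha C(\pi)-\frac{2\iota'}{\alpha N}\Big)J(\pi)
$$
*for every $\pi\in\Pi$ with $J(\pi)>0$ whose ratio $d^\pi/d^{\mathcal D}$ agrees with a member of $\mathcal U$ on the support of the data. In particular, $\alpha=\varepsilon/(2C)$ and $N\ge8C\iota'/\varepsilon^2$ give $J(\bar\pi)\ge(1-\varepsilon)J(\pi)$ for every such $\pi$ with $C(\pi)\le C$.*

The proof is in Appendix A.7.

## 4 Lower Bounds

This section answers two questions.

(1) Is the dependence on success coverage necessary?

(2) Can Bellman completeness take the place of the density model?

In both results the learner may be randomized, and it knows $d^{\mathcal D}$ and the family of MDPs.

### 4.1 Dependence on success coverage

**Theorem 3.** *Let $n\ge1$ be an integer, $C\ge10$ and $0<\varepsilon\le1/12$. There are $2^n$ goal-reaching MDPs with a common $d^{\mathcal D}$ such that:*

- *each has an optimal policy $\pi^*$ with $C(\pi^*)\le C$ and $H(\pi^*)=2$;*
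- *the assumptions of Theorems 1 and 2 hold throughout the family, with $\zeta=0$, comparator $\pi^*$, and common classes of size at most $2^n$.*

*If $N\le Cn/(1080\varepsilon^2)$, every learner has $J(\hat\pi)<(1-\varepsilon)J^*$ with probability at least $1/7$ on one of these MDPs.*

The proof, in Appendix A.8, is a standard Assouad argument. Hence Theorem 2 is minimax optimal at constant confidence, and the linear dependence on $C$ in Corollary 1 is necessary.

### 4.2 Comparison with Bellman completeness

A class $\mathcal F$ is *complete* if it is closed under the Bellman optimality operator and under every evaluation operator $\mathcal T^\pi$. Completeness and concentrability give additive guarantees with polynomially many samples (Chen and Jiang, 2019; Xie et al., 2021). They do not give relative ones.

**Theorem 4.** *Let $\gamma\in[\frac12,1)$ and let $k\ge1$ be an integer. There are a distribution $d^{\mathcal D}$, a class $\mathcal F$ of four functions, and a family of two-action goal-reaching MDPs with $O(4^k)$ states, such that in every member:*

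- *$\mathcal F$ is complete and contains every $Q^\pi$;*
- *every policy satisfies $d^\pi\le8(k+1)d^{\mathcal D}$;*
- *an optimal policy has $C(\pi^*)\le14(k+1)^2$, and $\frac3{16}2^{-k}\le J^*\le2^{-k}$.*

*If $N\le2^k$, every learner has $J(\hat\pi)<\frac78J^*$ with probability at least $3/8$ on some member.*

The proof is in Appendix A.9. It mixes two kinds of states with equal values. One kind leads to a long, well-covered route, and the other relies on a rare jump to the goal. A value function cannot tell them apart. The density ratio can, and for that reason no small class realizes it throughout this family. The theorem thus separates the two modeling assumptions, regardless of the algorithm.

## 5 Conclusion

Under the realizability conditions of Section 3, the cost of obtaining most of a policy's value is set by how well the data cover its successes. The size of that value matters at most polylogarithmically. Under Bellman completeness alone, the cost can be linear in the inverse value.

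There are three main limitations. First, the gain needs data that reach the goal region by other means, such as resets or undirected logs. If a goal-reaching dataset is the occupancy of a policy started from $\rho_0$, rewarded pairs have mass at most $J^*$, and Cauchy–Schwarz gives $C(\pi)\ge1/J^*$. Second, we do not know whether the exponent three in Corollary 1 is optimal under Assumption 1, since our lower bound has exponent two. Third, the results are statistical, and we make no claim about efficient optimization over nonconvex classes.

## A Supplementary Derivations and Proofs

### A.1 Auxiliary inequalities

Write $\ell(x)=\log(1+x)$ and
$$\theta(x)=x\Psi'(x)=\Big(1+\frac{\ell(x)}2\Big)\frac{x}{1+x}.$$
Terms of the form $0\log(\cdot)$ are zero.

**Lemma 1.**

*(i) The map $z\mapsto\Psi(e^z)$ is convex, with derivative $\theta(e^z)$. For $x,x'\ge0$,*
$$\Psi(x')\le\Psi(x)+\Psi'(x)(x'-x)-\tfrac14\big(\ell(x')-\ell(x)\big)^2.$$
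*In particular, $\Psi$ is concave and $\Psi(x)\le x$.*

*(ii) For $x>0$ and $t\ge0$, $\Psi(x)\ge t+t\log(x/t)-t^2$.*

*(iii) For $x>0$, $\Psi(x)\le\theta(x)+\theta(x)\log(x/\theta(x))$.*

*(iv) For $x,x'\in[0,3\Lambda/\kappa]$, we have $1+\ell(x)/2\le\Lambda$. Hence $\theta(x)<\Lambda$, $\Psi(x)\le\Lambda^2$ and $|\Psi(x')-\Psi(x)|\le\Lambda|\ell(x')-\ell(x)|$.*

*Proof.* (i) The function $\log(1+e^z)$ is convex and nonnegative, and $y+y^2/4$ is convex and increasing for $y\ge0$. This gives convexity.

Put $\lambda=1+\ell(x)/2$ and $\xi=\ell(x')-\ell(x)$. Then
$$
\Psi(x')-\Psi(x)=\lambda\xi+\xi^2/4,\qquad\Psi'(x)(x'-x)=\lambda(e^\xi-1).\tag{3}
$$
So we need $\lambda(e^\xi-1-\xi)\ge\xi^2/2$, which is clear for $\xi\ge0$. If $\xi=-b<0$, then $\ell(x)\ge b$, so $\lambda\ge1+b/2$. It remains to show $e^{-b}-1+b\ge b^2/(2+b)$. This is equivalent to $(2+b)e^{-b}-2+b\ge0$. The left side vanishes at zero and has derivative $1-(1+b)e^{-b}\ge0$.

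(ii) The right side is concave in $t$. It is largest when $x=te^{2t}$, where it equals $t+t^2$. We therefore compare $\Psi(te^{2t})$ with $t+t^2$. Both vanish at zero, and their derivatives are $\theta(x)(1+2t)/t$ and $1+2t$. It suffices to show $\theta(x)\ge t$, that is,
$$1+\ell(x)/2\ge t+e^{-2t}.$$
For $t\le\frac12$, the right side is at most one by convexity. For $t\ge\frac12$, use $\ell(x)\ge2t-\log2$ and $1-\frac12\log2\ge e^{-1}$.

(iii) Let $\theta=\theta(x)$. The tangent to $\Psi(e^z)$ at $z=\log x$ gives $\Psi(x)+\theta\log(\theta/x)\le\Psi(\theta)\le\theta$.

(iv) Since $\Lambda\ge2$, we have $1+3\Lambda\le e^\Lambda$. Thus $\ell(x)\le\log(1+3\Lambda)+\log(1/\kappa)\le2\Lambda-2$. The other claims follow from the formula for $\theta$ and from $\Psi=(1+\ell/2)^2-1$. ∎

For $V\in[\kappa,2]^{\mathcal S}$ and $w\le B$, we have $0<Z_V\le3/\kappa$ and $\alpha w^{1-\beta}\le\Lambda$. So part (iv) applies to $x=\alpha w^{1-\beta}Z_V$.

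The next comparison is standard (cf. Birgé and Massart, 1998).

**Lemma 2.** *If $q>0$, $K\ge1$ and $0\le p\le Kq$, then $p\log(p/q)-p+q\le(3+\log K)(\sqrt p-\sqrt q)^2$.*

*Proof.* Let $z=\sqrt{p/q}$. The left side divided by $q$ is $2z^2\log z-z^2+1$. For $z\le1$, the inequality $\log z\le z-1$ bounds this by $(2z+1)(z-1)^2\le3(z-1)^2$. For $z\ge1$, write $z^2=(z-1)^2+(2z-1)$ in the logarithmic term, and apply the same inequality to the second part. This gives $(2\log z+3)(z-1)^2$. ∎

We use one concentration bound, which is Markov's inequality applied to $e^{N\hat{\mathbb E}Y}$. For a fixed function $Y$ of a transition, with probability at least $1-e^{-\iota}$,
$$
\hat{\mathbb E}Y\le\mathbb Ee^Y-1+\iota/N.\tag{4}
$$

### A.2 Proof for Proposition 1

As functions of $v=\log V$, the quantities $\log V(\rho_0)$, $\log Z_V$ and $\ell(cZ_V)$ for $c\ge0$ are logarithms of sums of exponentials of affine functions. They are therefore convex, and so is $\Psi(cZ_V)$. Concavity in $w$ holds because $\Psi$ is concave and increasing and $w^{1-\beta}$ is concave.

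The minimax theorem gives a saddle point on the compact convex domain $v\in[\log\kappa,\log2]^{\mathcal S}$, $0\le w\le B$. At a pair in the support, the derivative of $\mathcal L(V^\star,\cdot)$ in $w(s,a)$ is a positive multiple of
$$
\frac{\mathbb E[\theta(\alpha w^{1-\beta}Z_{V^\star})\,|\,s,a]}{\alpha w}-1 .
$$
This tends to $+\infty$ as $w\downarrow0$, and it is negative at $w=B$ by Lemma 1(iv). So $w^\star$ is interior. By concavity, it is a maximizer over all $w\ge0$. ∎

**Optimality conditions.** Put
$$Z^\star=Z_{V^\star},\quad x^\star=\alpha(w^\star)^{1-\beta}Z^\star,\quad t^\star=\theta(x^\star)/\alpha,\quad\lambda^\star=1+\ell(x^\star)/2.$$
Stationarity in $w$ says that
$$
\mathbb E[t^\star|s,a]=w^\star(s,a).\tag{5}
$$
Now consider the two functions
$$\log V(\rho_0)+\mathbb E[t^\star\log Z_V]\qquad\text{and}\qquad\log V(\rho_0)+\tfrac1\alpha\mathbb E\big[\lambda^\star\ell(x^\star Z_V/Z^\star)\big].$$
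Both are convex in $v$, and both have the same gradient at $\log V^\star$ as $\mathcal L(\cdot,w^\star)$. Hence $V^\star$ minimizes both over the box. For every $V\in[\kappa,2]^{\mathcal S}$, with $\xi_V=\ell(x^\star Z_V/Z^\star)-\ell(x^\star)$, this gives
$$
\log\frac{V(\rho_0)}{V^\star(\rho_0)}+\mathbb E\Big[t^\star\log\frac{Z_V}{Z^\star}\Big]\ge0,\tag{6}
$$
$$
\alpha\log\frac{V(\rho_0)}{V^\star(\rho_0)}+\mathbb E[\lambda^\star\xi_V]\ge0.\tag{7}
$$

### A.3 Proof for Proposition 2

Assume $C(\pi)<\infty$, and drop $\pi$ from $m,\tau,J,C,H$. Let $w=\mathbb E[\tau|s,a]$ and $V=V^\star$. Lemma 1(ii) with $t=\alpha\tau$ gives
$$
\mathcal L^\star\ge\mathcal L(V,w)\ge\log V(\rho_0)+\sum m\log\frac{wZ_V}{\tau}-\alpha C-\beta\,\mathbb E[w\log w-w+1].\tag{8}
$$
We have $\mathbb Ew=H\ge1$ and $\mathbb Ew^2\le C$. Jensen's inequality gives $\mathbb E[w\log w]\le H\log(C/H)$. So the last expectation in (8) is at most $H\log C$.

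It remains to bound the sum. Put $D=d^\pi/(1-\gamma)$, $y=r+\gamma V^\pi(s')$ and $y_V=r+\gamma V(s')$. Let $\phi=\log(V/V^\pi)$ where $V^\pi>0$, and $\phi=0$ elsewhere. Wherever $m>0$, we have $\tau/w=y/Q^\pi$, and so
$$
\log\frac{wZ_V}{\tau}=\log\frac{y_V}{y}-\phi(s)+\log\frac{Q^\pi(s,a)}{V^\pi(s)}.
$$
We sum the three terms against $m=DTy/J$.

- Concavity of the logarithm gives $y\log(y_V/y)\ge\gamma V^\pi(s')\phi(s')$. By the flow equation $\gamma\sum_{s,a}D(s,a)T(s'|s,a)=D(s')-\rho_0(s')$, the first term contributes at least $\frac1J\sum_s(D(s)-\rho_0(s))V^\pi(s)\phi(s)$.
- The second term contributes $-\frac1J\sum_sD(s)V^\pi(s)\phi(s)$.
- The third contributes $\frac1J\sum_sD(s)\sum_a\pi(a|s)Q^\pi\log(Q^\pi/V^\pi)$. This is nonnegative by convexity of $z\log z$.

Adding these and applying Jensen's inequality once more,
$$
\sum m\log\frac{wZ_V}{\tau}\ \ge\ -\sum_s\frac{\rho_0(s)V^\pi(s)}{J}\phi(s)\ \ge\ \log\frac{J}{V(\rho_0)}.\tag{9}
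$$
Substituting into (8) proves the claim. ∎

### A.4 Proof for Proposition 3

Let $V=V^{\pi_g}+\kappa$, which takes values in $[\kappa,2]$. At every state, the Bellman equation gives
$$
\sum_{a,s'}\pi_g(a|s)T(s'|s,a)Z_V(s,a,s')=\frac{V^{\pi_g}(s)+\gamma\kappa}{V^{\pi_g}(s)+\kappa}\le1 .
$$
Put $G=\sum_{s,a}d^{\mathcal D}(s)g(s,a)$, and let $h=g/\pi^{\mathcal D}$ on the support of the data. Actions outside the support contribute nonnegative terms above, so $G\ge\mathbb E[hZ_V]$. Using $z\ge t^\star+t^\star\log(z/t^\star)$ and (5),
$$
G\ge\mathbb Ew^\star+\mathbb E\Big[w^\star\log\frac h{w^\star}\Big]+\mathbb E\Big[t^\star\log\frac{Z_V}{Z^\star}\Big]+\mathbb E\Big[t^\star\log\frac{w^\star Z^\star}{t^\star}\Big].\tag{10}
$$
The first two terms sum to $G-\mathrm{KL}(g^\star\|g)$. By (6), the third is at least $\log V^\star(\rho_0)-\log V(\rho_0)$.

For the fourth, note that $w^\star Z^\star/t^\star=(w^\star)^\beta x^\star/\theta(x^\star)$. Lemma 1(iii), equation (5) and $w\log w\ge w-1$ give
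$$
\mathbb E\Big[t^\star\log\frac{w^\star Z^\star}{t^\star}\Big]\ge\mathbb E\Big[\frac{\Psi(x^\star)}\alpha-w^\star+\beta w^\star\log w^\star\Big]\ge\mathcal L^\star-\log V^\star(\rho_0).
$$
So (10) yields $\log V(\rho_0)\ge\mathcal L^\star-\mathrm{KL}(g^\star\|g)$. Finally, $V(\rho_0)=J(\pi_g)+\kappa$. ∎

### A.5 Proof for Theorem 1

We apply (4) once for each member of $\mathcal V$, $\mathcal W$ and $\Pi_{\mathcal D}$. All these bounds hold together with probability at least $1-\delta$.

**Step 1: deviations in $V$.** Fix $V\in\mathcal V$. By (3) and (7),
$$
\alpha\big(\hat{\mathcal L}(V,w^\star)-\hat{\mathcal L}(V^\star,w^\star)\big)\ge\hat{\mathbb E}\big[\lambda^\star\xi_V+\tfrac14\xi_V^2\big]-\mathbb E[\lambda^\star\xi_V].
$$
Let $y=\lambda^\star\xi_V/(4\Lambda^2)$. Lemma 1(iv) gives $\lambda^\star\le\Lambda$ and $|\xi_V|\le2\Lambda$. Hence $|y|\le\frac12$, and the right side above is at least $4\Lambda^2(\hat{\mathbb E}[y+y^2]-\mathbb Ey)$.

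For $|y|\le\frac12$ we have $e^{-y-y^2}\le1-y$. Applying (4) to $-y-y^2$ therefore gives
$$
\hat{\mathcal L}(V,w^\star)\ge\hat{\mathcal L}(V^\star,w^\star)-\frac{4\Lambda^2\iota}{\alpha N}.\tag{11}
$$

**Step 2: deviations in $w$.** Fix $w\in\mathcal W$. Put $x=\alpha w^{1-\beta}Z^\star$ and $\xi=\ell(x)-\ell(x^\star)$, and let
$$
Y=\Psi(x)-\Psi(x^\star)-\alpha(1-\beta)(w-w^\star),\qquad\Gamma=-\mathbb E[Y|s,a].
$$
We have $\Psi'(x^\star)(x-x^\star)=\alpha t^\star\big((w/w^\star)^{1-\beta}-1\big)$. Lemma 1(i) and (5) thus give
$$
\begin{aligned}
\Gamma&\ge\tfrac14\mathbb E[\xi^2|s,a]+\alpha\big((1-\beta)w+\beta w^\star-w^{1-\beta}(w^\star)^\beta\big)\\
&\ge\tfrac14\mathbb E[\xi^2|s,a]+\alpha\beta\big(\sqrt w-\sqrt{w^\star}\big)^2.
\end{aligned}\tag{12}
$$
The second line is the refined Young inequality of Kittaneh and Manasrah (2010). It follows from the weighted AM–GM inequality $(1-2\beta)w+2\beta\sqrt{ww^\star}\ge w^{1-\beta}(w^\star)^\beta$.

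By Lemma 1(iv), $|Y|\le\Lambda^2+\Lambda\le2\Lambda^2$. Given $(s,a)$, only $\Psi(x)-\Psi(x^\star)$ is random, and its absolute value is at most $\Lambda|\xi|$. Hence
$$
\mathbb E[Y^2|s,a]=\operatorname{Var}(Y|s,a)+\Gamma^2\le\Lambda^2\mathbb E[\xi^2|s,a]+2\Lambda^2\Gamma\le6\Lambda^2\Gamma .
$$
Apply (4) to $Y/(12\Lambda^2)$, using $e^y\le1+y+y^2$ for $y\le1$. This gives
$$
\alpha\big(\hat{\mathcal L}(V^\star,w)-\hat{\mathcal L}(V^\star,w^\star)\big)=\hat{\mathbb E}Y\le-\tfrac12\mathbb E\Gamma+\frac{12\Lambda^2\iota}N.\tag{13}
$$

**Step 3: the max–min comparison.** On the range of Lemma 1(iv), $\Psi(x)/\alpha$ is $B$-Lipschitz in $\log x$. So replacing $V^\star$ by $V_1$ changes $\hat{\mathcal L}(\cdot,w)$ by at most $\zeta+2B\zeta\le3B\zeta$. Likewise, replacing $w^\star$ by $w_1$ changes $\hat{\mathcal L}(V,\cdot)$ by at most $2B\zeta$. By the definition of $\hat w$,
$$
\hat{\mathcal L}(V^\star,\hat w)+3B\zeta\ge\min_{V\in\mathcal V}\hat{\mathcal L}(V,\hat w)\ge\min_{V\in\mathcal V}\hat{\mathcal L}(V,w_1)\ge\min_{V\in\mathcal V}\hat{\mathcal L}(V,w^\star)-2B\zeta .
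$$
Together with (11) and (13), this gives $\frac12\mathbb E\Gamma\le16\Lambda^2\iota/N+5\Lambda\zeta$ at $w=\hat w$. By (12),
$$
\mathbb E\big(\sqrt{\hat w}-\sqrt{w^\star}\big)^2\le32\Delta,\qquad\Delta:=\frac{\Lambda^2}{\alpha\beta}\Big(\frac\iota N+\zeta\Big).\tag{14}
$$

**Step 4: cloning and extraction.** Write $\|F\|^2=\sum_{s,a}d^{\mathcal D}(s)F(s,a)^2$. For $\pi\in\Pi_{\mathcal D}$, the function $Y=\frac12\log(\pi/\pi^{\mathcal D})$ satisfies $\mathbb Ee^Y-1=-\frac12\|\sqrt\pi-\sqrt{\pi^{\mathcal D}}\|^2$. At the maximum likelihood estimate, $\hat{\mathbb E}Y\ge0$. So (4) gives $\|\sqrt{\tilde\pi}-\sqrt{\pi^{\mathcal D}}\|^2\le2\iota/N$.

Let $g=\tilde\pi\hat w+1/(N|\mathcal A|)$, so that $\hat\pi=\pi_g$. Decompose
$$
\sqrt{g^\star}-\sqrt g=\sqrt{\pi^{\mathcal D}}\big(\sqrt{w^\star}-\sqrt{\hat w}\big)+\sqrt{\hat w}\big(\sqrt{\pi^{\mathcal D}}-\sqrt{\tilde\pi}\big)+\big(\sqrt{\tilde\pi\hat w}-\sqrt g\big).
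$$
Using (14), and then $\Lambda\ge2$, $\alpha\le1$, $\beta\le\frac12$ and $\iota\ge1$,
$$
\|\sqrt{g^\star}-\sqrt g\|^2\le3\Big(32\Delta+\frac{2B\iota}N+\frac1N\Big)\le3\Big(32+\frac12+\frac18\Big)\Delta\le100\Delta .
$$
Since $g^\star\le BN|\mathcal A|\,g$, Lemma 2 gives $\mathrm{KL}(g^\star\|g)\le e_N$. Propositions 2 and 3 complete the proof. The event we used does not depend on the comparator. ∎

### A.6 Proofs for Corollaries 1 and 2

**Corollary 1.** The stated sample size makes $e_N\le\varepsilon/4$. Theorem 1 then gives $J(\hat\pi)\ge e^{-3\varepsilon/4}J(\pi)-\varepsilon J_0/4\ge(1-\varepsilon)J(\pi)$. ∎

**Corollary 2(a).** Let $\varepsilon\in(0,1]$, and set
$$
h=\frac{2+\log(1/\varepsilon)}{1-\gamma},\quad C_1=\frac{C_\infty h}{1-\gamma},\quad\kappa=\frac\varepsilon4,\quad\alpha=\frac\varepsilon{4C_1},\quad\beta=\frac{\varepsilon}{4h\log(eC_1/\varepsilon)}.
$$
We may assume $J=J(\pi)\ge\varepsilon$. The rewards from time $k$ onward contribute at most $\gamma^k$ to $J$. Hence $H(\pi)\le\sum_{k\ge0}\min(1,\gamma^k/J)\le h$.

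Also $r+\gamma V^\pi\le1$, so $\tau^\pi\le C_\infty/((1-\gamma)J)$ and $C(\pi)\le C_1/J$. By Theorem 1,
$$J-J(\hat\pi)\le\kappa+J\big(\alpha C(\pi)+\beta H(\pi)\log C(\pi)+e_N\big)\le3\varepsilon/4+e_N.$$
The stated sample size makes $e_N\le\varepsilon/4$. ∎

**Corollary 2(b).** Appendices A.2, A.4 and A.5 use only that the initial term is convex, differentiable and $1$-Lipschitz in $\log V$ for the supremum norm. The new term has these properties, so those arguments apply with it in place of $\log V(\rho_0)$.

In Appendix A.3, define $m$ from the initial distribution proportional to $\rho_0/V^\pi$. The middle expression in (9) becomes $\mathbb E_{\rho_0}\log(V^\pi/V)$. So Proposition 2 holds with $\mathbb E_{\rho_0}\log V^\pi$ in place of $\log J(\pi)$. ∎

### A.7 Proof for Theorem 2

We use (4) with $\iota'$ at most $2|\Pi||\mathcal F||\mathcal U|$ times.

**The true Q-function is retained.** If $f=Q^\pi$, the Bellman equation gives $\mathbb E[e^X|s,a]=1$ in (2). By (4), $Q^\pi\in\mathcal F_\pi$ for every $\pi\in\Pi$. Consequently, for every $\pi\in\Pi$,
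$$
J(\bar\pi)\ge\min_{f\in\mathcal F_{\bar\pi}}f(\rho_0,\bar\pi)\ge\min_{f\in\mathcal F_\pi}f(\rho_0,\pi).\tag{15}
$$

**Underestimates are rejected.** Fix a comparator $\pi$ with $C(\pi)<\infty$, and fix $f\in\mathcal F$. Take $f'=Q^\pi$ and $\omega=d^\pi/d^{\mathcal D}$. Put $q=\min(f,Q^\pi)$ and
$$
A=\mathbf 1\{f<Q^\pi\}\,u\,\big(r+\gamma q(s',\pi)\big),\qquad A'=\mathbf 1\{f<Q^\pi\}\,u\,q(s,a).
$$
Then $X\ge\log\frac{1+A}{1+A'}$ and $0\le A\le\alpha\tau^\pi$. Moreover, $\frac{1+A'}{1+A}\le1+A'-A+A^2$. Applying (4) to $\log\frac{1+A'}{1+A}$ gives
$$
\hat{\mathbb E}X\ge\mathbb E[A-A']-\alpha^2C(\pi)-\iota'/N .
$$
Outside the support of the data, $d^\pi Q^\pi=0$, so $d^\pi\mathbf 1\{f<Q^\pi\}=0$ there. On $\{f\ge Q^\pi\}$ we have $\mathcal T^\pi q\le Q^\pi=q$. Therefore
$$
\begin{aligned}
\mathbb E[A-A']&=\frac{\alpha}{(1-\gamma)J(\pi)}\sum_{s,a}d^\pi\,\mathbf 1\{f<Q^\pi\}\,(\mathcal T^\pi q-q)\\
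&\ge\frac{\alpha}{(1-\gamma)J(\pi)}\sum_{s,a}d^\pi\,(\mathcal T^\pi q-q)=\alpha\Big(1-\frac{q(\rho_0,\pi)}{J(\pi)}\Big).
\end{aligned}
$$
The last equality is the flow equation. If $f\in\mathcal F_\pi$, then $\hat{\mathbb E}X\le\iota'/N$. Since $f\ge q$, we obtain
$$\frac{f(\rho_0,\pi)}{J(\pi)}\ge1-\alpha C(\pi)-\frac{2\iota'}{\alpha N}.$$
Now apply (15). ∎

### A.8 Proof for Theorem 3

**Construction.** Let $\eta=6\varepsilon\le\frac12$ and $\mu=5/C\le\frac12$. The initial state is uniform over $n$ contexts. For $\sigma\in\{1,2\}^n$, action $\sigma_i$ in context $i$ leads to a goal state with probability $(1+\eta)/2$. The other action does so with probability $(1-\eta)/2$. Otherwise the next state is an absorbing state $\bot$. The goal pays one and moves to $\bot$, and all other rewards are zero.

The data put mass $\mu$ uniformly on the contexts, mass $\frac12$ on the goal, and the rest on $\bot$. Actions are uniform.

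**Assumptions.** Let $\pi_\sigma$ play $\sigma_i$ in context $i$ and play uniformly elsewhere. It is optimal. Its success density has mass one at the contexts, where $\tau=4/(\mu(1+\eta))$, and mass one at the goal, where $\tau=2$. So $H(\pi_\sigma)=2$ and $C(\pi_\sigma)\le4/\mu+2\le C$.

In each MDP, $Q^\pi$ does not depend on $\pi$. Taking one element per MDP therefore gives all the required classes, each of size at most $2^n$.

**Testing.** If $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between their data laws is
$$N\frac\mu n\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3N\mu\eta^2}n\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Let $W=\frac1n\sum_i(1-\hat\pi(\sigma_i|i))$. Averaging over neighboring pairs shows that $W$ has mean at least $\frac14$ when $\sigma$ is uniform. Since $W\le1$, some $\sigma$ has $\Pr(W>\frac18)\ge\frac17$. Finally,
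$$1-\frac{J(\hat\pi)}{J^*}=\frac{2\eta W}{1+\eta}\ge8\varepsilon W.\qquad∎$$

### A.9 Proof for Theorem 4

**Construction.** Let $p=2^{-k}$. The states are the start $s_0$, a set $\mathcal X$ of size $8\cdot4^k$, a chain $c_k,\dots,c_0$, and an absorbing state $\bot$. The two actions differ only at $s_0$. All unspecified transition probability goes to $\bot$.

The only reward is one, paid at $c_0$. For $j\ge1$, state $c_j$ moves to $c_{j-1}$ with probability $1/(2\gamma)$, so its value is $2^{-j}$. Action 1 at $s_0$ leads to $c_k$ with probability $3\gamma/4$, so it is worth $\frac34\gamma^2p$. The members of the family are as follows.

- In $M_0$, action 2 leads to a uniform state of $\mathcal X$. Each such state moves to $c_k$ with probability $\frac12$. Action 2 is worth $\frac12\gamma^2p$.
- In $M_I$, for $I\subset\mathcal X$ of size $|\mathcal X|/2$, action 2 leads to a uniform state of $I$. States in $I$ move to $c_k$ surely. States in $\mathcal X\setminus I$ move to $c_0$ with probability $p$. Every state of $\mathcal X$ has value $\gamma p$, and action 2 is worth $\gamma^2p$.

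Thus $J^*$ is $\frac34\gamma^2p$ or $\gamma^2p$, which lies in the stated range.

The data put mass $\frac14$ on each of $s_0$, $\mathcal X$, the chain and $\bot$. They are uniform within each group and over actions.

**Completeness.** For $b,b'\in\{\frac12,1\}$, let $f_{b,b'}$ equal the true value on the chain, at $\bot$ and at $(s_0,1)$. Let it equal $b\gamma p$ on $\mathcal X$ and $b'\gamma^2p$ at $(s_0,2)$.

These four functions do not depend on the action at any successor state, so all Bellman operators agree on them. The image of $f_{b,b'}$ is $f_{b^*,b}$, where $b^*=\frac12$ in $M_0$ and $b^*=1$ in $M_I$. The class is therefore complete, and it contains $Q^\pi=f_{b^*,b^*}$.

**Coverage.** For any policy, $d^\pi/d^{\mathcal D}$ is at most $8$ at $s_0$ and $\bot$, at most $16$ on $\mathcal X$, and at most $8(k+1)$ on the chain.

Take the optimal policy that plays uniformly away from $s_0$. Its success density has mass $k+1$ on the chain, where $\tau\le8(k+1)$. In $M_0$ it has one more unit of mass, with $\tau=32/(3\gamma)<22$. In $M_I$ it has two more units, each with $\tau=8$. So $C(\pi^*)\le22+8(k+1)^2\le14(k+1)^2$.

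**Indistinguishability.** Let $M_I'$ be $M_I$ with every state of $\mathcal X\setminus I$ sent surely to $\bot$. The data laws of $M_I$ and $M_I'$ differ by at most $Np/8\le\frac18$ in total variation.

Now draw $I$ uniformly and compare $M_I'$ with $M_0$. Each tuple contains at most one state of $\mathcal X$. If the identities of these states are erased, the data have the same law in both models, and this law does not depend on $I$.

Condition on the erased data. In both models, the law of the identities is invariant under permutations of $\mathcal X$. It is therefore uniform on sequences of distinct states, given that no identity repeats. A repeat has probability at most $\binom N2\cdot2/|\mathcal X|\le\frac18$ in either model. Altogether, the data laws under $M_0$ and under a random $M_I$ are within total variation distance $\frac14$.

**Conclusion.** Let $z=\hat\pi(2|s_0)$. The ratio $J(\hat\pi)/J^*$ equals $1-z/3$ in $M_0$ and $1-(1-z)/4$ in $M_I$. Reaching $\frac78$ requires $z\le\frac38$ in the first case and $z\ge\frac12$ in the second. These events are disjoint, so the two failure probabilities sum to at least $\frac34$. Some member of the family therefore has failure probability at least $\frac38$. ∎
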